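\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sch}{\operatorname{sc}}
\newcommand{\gep}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Estimating Order Statistics from Leading Digits]{Estimating Order Statistics from the Leading Digits of their Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The leading digits of the differences between adjacent order statistics are known to be close to Benford's Law for many distributions. We ask how much of the sample can be recovered from these digits, read in order. Draw $N$ independent points from a density which is positive and continuous on a compact interval, with concave modulus of continuity $\omega$ there, and zero elsewhere. In any base $B>3$, we recover all $N$ order statistics from the $N-1$ leading digits, up to a translation and a power of $B$, with maximum error $O(N^{-1/2}+\omega(1/N)^2)$ in probability. The procedure does not depend on $\omega$. This rate is minimax optimal, even among procedures which see every significant digit of every difference. In particular, for H\"older classes the rate $N^{-1/2}$ is attainable if and only if the exponent is at least $1/4$. For $B\le 3$ no procedure using only leading digits is uniformly consistent. The lower bound $\omega(1/N)^2$ comes from Poisson processes with random, non-constant intensity whose gaps have exactly the same joint distribution of mantissas as independent standard exponentials.
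\end{abstract}

\maketitle

\section{Introduction}

In many tables of data the leading digit $d$ occurs with frequency close to $\log_{10}(1+1/d)$. This is Benford's Law \cite{Ben}; see \cite{BH} for its history and theory. Its usefulness comes from its insensitivity, since very different sources produce nearly the same digits.

Miller and Nigrini \cite{MN} found a striking instance of this insensitivity. Sort a sample of size $N$ from a smooth density and take the differences of adjacent values. They showed that, for $0<\delta<1$, the digits of $N^\delta$ consecutive differences from a region of positive density behave like those of a rescaled exponential random variable. They called this \emph{shifted exponential behavior}. The density enters only through the shift, and by a result of Engel and Leuenberger \cite{EL} every shift is within a few percent of Benford's Law base $10$. This near independence from the source underlies the tests of data integrity in \cite{NM}.

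On the other hand, it is also shown in \cite{MN} that the exponential distribution is not exactly Benford in any base. Each stretch of digits thus carries a faint trace of the density, which suggests an inverse question. \emph{If we are told only the leading digit of each difference, in order, how well can we recover the data?} We know of no earlier work on this question. All exponents are missing, so no single difference can be recovered. Nevertheless, for a Lipschitz density positive on a compact interval, one decimal digit per difference locates every data point to within $O(N^{-1/2})$ in probability, once an origin and a power of ten are chosen. We determine the optimal rate for every concave modulus of continuity, and the bases in which recovery is possible.

\subsection{Definitions}

Fix a real base $B>1$ and put $L=\log B$. The mantissa $M_B(x)$ of $x>0$ is the number in $[1,B)$ of the form $B^kx$ with $k\in\Z$, and the leading digit is $d(x)=\lfloor M_B(x)\rfloor$. There are $\lceil B\rceil-1$ possible leading digits. Throughout, $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard exponential random variables. Let $E_d$ be the set of positive numbers with leading digit $d$, and let $p(c)$ be the vector with entries
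\begin{equation}\label{eq:p}
p_d(c)\ =\ \Prob(\zeta/c\in E_d)\ =\ \int_{E_d}ce^{-ct}\,dt .
\end{equation}
These are the digit probabilities of shifted exponential behavior. They are holomorphic for ${\rm Re}(c)>0$ and satisfy $p(Bc)=p(c)$. Our first observation is that three digits are enough to determine the shift.

\begin{thm}\label{thm:shift}
Let $B>3$ and $c,c'>0$. If $p(c)=p(c')$, then $c/c'$ is an integer power of $B$. Moreover $p'(c)\ne0$.
\end{thm}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and is positive elsewhere. By concavity,
\begin{equation}\label{eq:concave}
\min(1,s)\,\omega(t)\ \le\ \omega(st)\ \le\ (1+s)\,\omega(t),\qquad s,t\ge0 .
\end{equation}
For $A\ge2$, let $\cF(A,\omega)$ be the class of densities $f$ which vanish off some compact interval $I$, depending on $f$, and satisfy
\[
1/A\ \le\ f(x)\ \le\ A,\qquad |f(x)-f(y)|\ \le\ \omega(|x-y|)\qquad (x,y\in I).
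\]
Any density which is positive and continuous on a compact interval and zero elsewhere lies in such a class. Let $X_{1:N}<\dots<X_{N:N}$ be the order statistics of $N$ independent draws from $f$, and put $D_i=X_{i+1:N}-X_{i:N}$ for $1\le i<N$.

\begin{defi}[Digit Rule, Mantissa Rule, Error]
A digit rule is a vector $\widehat X\in\R^N$ which is a function of $(d(D_1),\dots,d(D_{N-1}))$. A mantissa rule is one which is a measurable function of $(M_B(D_1),\dots,M_B(D_{N-1}))$. The error of a rule is
\[
\Err(\widehat X)\ =\ \inf_{k\in\Z,\ t\in\R}\ \max_{1\le i\le N}\ \bigl|B^k\widehat X_i+t-X_{i:N}\bigr| .
\]
\end{defi}

Every digit rule is a mantissa rule. The infimum is unavoidable, because translating the sample or multiplying it by $B^k$ does not change the mantissas of its differences.

\subsection{Results for Recovery from Digits}

Given a modulus $\omega$, set
\[
r_N\ =\ N^{-1/2}+\omega(1/N)^2 .
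\]

\begin{thm}[Recovery from Leading Digits]\label{thm:upper}
Let $B>3$. There is a digit rule $\widehat X$, depending only on $B$ and $N$, with the following property. For every $A\ge2$ and every modulus $\omega$ there is a $C=C(B,A,\omega)$ such that, for all $K>0$,
\[
\limsup_{N\to\infty}\ \sup_{f\in\cF(A,\omega)}\Prob\bigl(\Err(\widehat X)>Kr_N\bigr)\ \le\ C/K .
\]
\end{thm}

\begin{thm}[Optimality, Even Given All Significant Digits]\label{thm:lower}
Let $B>1$, let $A\ge2$ and let $\omega$ be a modulus. There is a $c>0$ such that, for all large $N$, every mantissa rule satisfies
\[
\sup_{f\in\cF(A,\omega)}\Prob\bigl(\Err(\widehat X)\ge cr_N\bigr)\ \ge\ 1/3 .
\]
\end{thm}

\begin{thm}[Failure in Small Bases]\label{thm:small}
Let $1<B\le3$, let $A\ge2$ and let $\omega$ be a modulus. There is a $c>0$ such that, for all large $N$, every digit rule satisfies $\sup_{f\in\cF(A,\omega)}\Prob(\Err(\widehat X)\ge c)\ge1/3$.
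\end{thm}

For $B>3$ and $\omega(t)=t^\alpha$ with $0<\alpha\le1$, the minimax rate is therefore $N^{-\min(1/2,\,2\alpha)}$, with no logarithmic factor. The distribution function $F$ of $f$ is Lipschitz, so the empirical distribution function of the aligned points $B^k\widehat X_i+t$ is also within $O(r_N)$ of $F$ in probability. When $\alpha\ge1/4$ this is the rate given by the sample itself. These statements concern rates as $N\to\infty$; we do not determine the best constants.

\begin{exa}
Let $B=10$ and $f(x)=1/(x\log 10)$ on $[1,10]$. If $X$ has density $f$, then $\log f(X)$ is uniform modulo $L$. By Lemma \ref{lem:pilot}(ii) and the law of large numbers, the leading digit frequencies of all the differences converge in probability to those of Benford's Law. Read in order, the same digits give the sample with error $O(N^{-1/2})$ in probability.
\end{exa}

\begin{rek}
The proofs of Theorems \ref{thm:shift} and \ref{thm:upper} use only that the digit records which of at least three intervals partitioning $[1,B)$ contains the mantissa. Thus in base $10$ it is enough to know whether each leading digit is $1$, $2$ or larger, and $r_N$ is the minimax rate for mantissa rules in every base $B>1$. Some condition on the support is needed, as the length of a hole in the support affects only one difference.
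\end{rek}

The term $\omega(1/N)^2$ in Theorem \ref{thm:lower} has an exact source. Certain random fluctuations of the density change the average difference but have no effect on the joint law of the mantissas.

\begin{thm}[Fluctuations Invisible to Mantissas]\label{thm:invisible}
Let $B>1$. There are $\gep_0,C_1>0$ with $C_1\gep_0\le1/2$ such that, for each $\gep\in[0,\gep_0]$, some random function $\lambda$ on $[0,\infty)$ has the following properties.
\begin{enumerate}
\item Always $|\lambda-1|\le C_1\gep$, and $\lambda$ is Lipschitz with constant $C_1\gep$.
\item With $\beta=-\frac12\log(1-\gep^2)\ge\gep^2/2$, for all $n\ge1$ we have
\[
\E\ \sup_{x\le n}\ \Bigl|\int_0^x\lambda(y)\,dy-(1+\beta)x\Bigr|^2\ \le\ C_1n .
\]
\item Given $\lambda$, let $T_1<T_2<\cdots$ be a Poisson process with intensity $\lambda$, and put $T_0=0$. Then, unconditionally, the mantissas $M_B(T_i-T_{i-1})$ are independent and distributed as $M_B(\zeta)$.
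\end{enumerate}
\end{thm}

\begin{rek}
We describe the closest related work. Estimating the shifts is a problem of recovering a function from noisy samples modulo $1$. Fanuel and Tyagi \cite{FT} treat that problem for Lipschitz functions and Gaussian noise, obtaining the uniform rate $(\log N/N)^{1/3}$ in one dimension. They average locally and then unwrap sequentially, as in Itoh \cite{It}, and Lemma \ref{lem:pilot} follows the same plan. It serves only as a rough first stage here, since reaching $r_N$ requires the biases of the estimated differences to cancel to second order.

A threshold at smoothness $1/4$ is familiar from quadratic functionals \cite{BR}, and the rate $N^{-2\alpha}$ from variance estimation in regression \cite{WBCL}, where the lower bound compares two mixtures with matching moments. We also compare two mixtures, but ours give identical laws to the observations. Kingman \cite{Ki} showed that if the gaps themselves are independent and identically distributed, a stationary random intensity can take only one non-zero value. Theorem \ref{thm:invisible} shows that mantissas are far less rigid. Its proof uses a survival process whose conditional expectations are finite sums of exponentials, a device from mathematical finance \cite{AF,Ga}. We take the rates of these exponentials to be powers of the base.
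\end{rek}

In \S\ref{sec:upper} we construct the rule and prove Theorem \ref{thm:upper}, and in \S\ref{sec:lower} we prove Theorems \ref{thm:invisible}, \ref{thm:lower} and \ref{thm:small}. Appendix \ref{sec:shift} contains the proof of Theorem \ref{thm:shift}, and Appendix \ref{sec:poisson} the main error estimate used in \S\ref{sec:upper}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $B>3$. Near $X_{i:N}$ the sample resembles a Poisson process of rate $Nf(X_{i:N})$. We first build a nearly unbiased estimate of a difference from the next few digits, given a rough value $a$ of this rate. We then obtain such rough values from the digits, and finally add up the estimates.

\subsection{Estimating One Difference}\label{sec:one}

Constants in this subsection depend only on $B$. For $a\in[1,B]$, Theorem \ref{thm:shift} allows us to define
\[
\psi_a(d)\ =\ \frac{p_d'(a)-\langle p'(a),p(a)\rangle}{|p'(a)|^2},\qquad u_a(c)\ =\ \sum_d\psi_a(d)\,p_d(c).
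\]
By compactness $|\psi_a(d)|\le C_0$ for some $C_0$. Since $\sum_dp_d=1$, we have $u_a(a)=0$ and $u_a'(a)=1$. The functions $u_a$ are holomorphic and uniformly bounded on the discs $|c-a|\le1/2$. The inverse function theorem and Cauchy's estimates give $\eta_0,R_0>0$, independent of $a$, and real coefficients $\gamma_j(a)$ with
\begin{equation}\label{eq:series}
\frac1c\ =\ \sum_{j=0}^\infty\gamma_j(a)\,u_a(c)^j\quad\text{for }|c-a|\le\eta_0,\qquad |\gamma_j(a)|\ \le\ 2R_0^{-j}.
\end{equation}
Fix $0<\eta\le\min(1/2,\eta_0/B)$ and an integer $m\ge1$ such that
\begin{equation}\label{eq:choice}
2(6\eta C_0)^2+2C_0^2/m\ \le\ (R_0/2)^2 .
\end{equation}

We use the standard device of estimating the power $u_a(c)^j$ by a product over $j$ disjoint blocks. Let $J=\lceil\log_2N\rceil$ and $q=mJ$. For $a\in[1,B)$ and digits $d_1,\dots,d_q$, put
\begin{equation}\label{eq:Psi}
Z_l\ =\ \frac1m\sum_{i=(l-1)m+1}^{lm}\psi_a(d_i),\qquad
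\Psi_a(d_1,\dots,d_q)\ =\ \sum_{j=0}^J\gamma_j(a)\,Z_1\cdots Z_j .
\end{equation}
Extend the definition to all $a>0$ by requiring $\Psi_{Ba}=\Psi_a/B$.

\begin{prop}\label{prop:poisson}
Let $N\ge2$, $a\in[1,B)$ and $\gep>0$. Let $\lambda$ be a continuous function on $[0,\infty)$ with
\[
|\lambda(x)/a-1|\ \le\ \eta,\qquad |\lambda(x)-\lambda(y)|\ \le\ \gep\,(1+|x-y|)\qquad(x,y\ge0).
\]
Let $T_1<T_2<\cdots$ be a Poisson process with intensity $\lambda$, and put $T_0=0$ and $G_i=T_i-T_{i-1}$. Then
\[
\E\ \max_{n\le N}\ \Bigl|\sum_{i=1}^n\Bigl(\Psi_a\bigl(d(G_i),\dots,d(G_{i+q-1})\bigr)-G_i\Bigr)\Bigr|\ \le\ C\bigl(\sqrt N+N\gep^2\bigr),
\]
where $C$ depends only on $B$.
\end{prop}

The proof is in Appendix \ref{sec:poisson}. Each summand has conditional bias $O(\gep+1/N)$, and the point is that the parts of order $\gep$ telescope.

\subsection{Estimating the Shifts}

For the rest of this section $f\in\cF(A,\omega)$. Constants may depend on $B$, $A$ and $\omega$, and all estimates are uniform in $f$. Write $d_i=d(D_i)$ and $\theta_i=\log(Nf(X_{i:N}))$.

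A \emph{window} is a set of $\ell=\lfloor\sqrt N\rfloor$ consecutive indices in $\{1,\dots,N-1\}$. Let $\widehat p_i$ be the vector of digit frequencies in the leftmost window containing $i$. Take the least $\theta\in[0,L)$ minimizing $|p(e^\theta)-\widehat p_i|$. Adding multiples of $L$ to these numbers, successively for $i=2,3,\dots$, we obtain numbers $\widehat\theta_i$ with $|\widehat\theta_{i+1}-\widehat\theta_i|\le L/2$. They are functions of the digits.

\begin{lem}\label{lem:pilot}
There is an event $\Omega_N$ of probability $1-o(1)$ on which the following hold, with each $o(1)$ bounded by a deterministic sequence tending to $0$.
\begin{enumerate}
\item[(i)] $\max_iD_i\le4A(\log N)/N$.
\item[(ii)] For every window and every $i$ in it, the vector of digit frequencies in the window is $p(e^{\theta_i})+o(1)$.
\item[(iii)] There is an integer $\kappa$ such that $\widehat\theta_i=\theta_i+\kappa L+o(1)$ for all $i$.
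\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau_n=\zeta_1+\dots+\zeta_n$. We may realize the sample so that $F(X_{i:N})=\tau_i/\tau_{N+1}$ (see \cite{Py}). By the mean value theorem,
\[
D_j\ =\ \frac{\zeta_{j+1}}{\tau_{N+1}f(x_j)}\qquad\text{for some }x_j\in[X_{j:N},X_{j+1:N}].
\]
Let $\Omega_N$ be the event that $\max_{j\le N+1}\zeta_j\le2\log N$, that $|\tau_{N+1}/N-1|\le N^{-1/3}$, and that in every window the empirical distribution function of the $\zeta_{j+1}$ is uniformly within $N^{-1/5}$ of $1-e^{-t}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} bounds the probability of a uniform deviation exceeding $s$, in a sample of size $\ell$, by $2e^{-2\ell s^2}$. Together with union bounds and Chebyshev's inequality, this gives $\Prob(\Omega_N)\to1$.

On $\Omega_N$, part (i) is immediate for large $N$. The points of a window therefore lie in an interval of length $o(1)$, so $e^{\theta_i}D_j=(1+o(1))\zeta_{j+1}$ whenever $i$ and $j$ share a window. The empirical distribution function of the $e^{\theta_i}D_j$ in that window is thus uniformly $1-e^{-t}+o(1)$. For fixed $K$, the set $e^{\theta_i}E_d$ meets $[1/K,K]$ in a number of intervals bounded in terms of $K$ and $B$. Letting $N\to\infty$ and then $K\to\infty$ proves (ii).

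By Theorem \ref{thm:shift}, $\theta\mapsto p(e^\theta)$ is a homeomorphism from the compact circle $\R/L\Z$ onto its image. Hence (ii) puts $\widehat\theta_i-\theta_i$ within $o(1)$ of a multiple of $L$. Consecutive values of $\widehat\theta_i-\theta_i$ differ by at most $L/2+o(1)$, so the multiple does not depend on $i$. This is (iii).
\end{proof}

\subsection{The Rule and its Error}

The $\widehat\theta_i$ depend on the same digits as the estimates \eqref{eq:Psi}. To control this dependence we round them to a grid and update them rarely. Fix $\delta>0$, depending only on $B$, with $L/\delta\in\Z$ and $e^{6\delta}-1\le\eta$. Divide $\{1,\dots,N-1\}$ into \emph{runs} as follows. The first run starts at $1$. If a run starts at $s$, the next starts at the least $i>s$ with $|\widehat\theta_i-\widehat\theta_s|>3\delta$, if there is one. For $i$ in the run starting at $s$, put $a_i=\exp(\delta\lfloor\widehat\theta_s/\delta\rfloor)$. Our rule is
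\begin{equation}\label{eq:rule}
\widehat X_n\ =\ \sum_{i\le\min(n-1,\,N-q)}\Psi_{a_i}(d_i,\dots,d_{i+q-1}),\qquad 1\le n\le N .
\end{equation}
It depends only on $B$, $N$ and the digits.

To analyze it, choose $\rho>0$ with $A\omega(\rho)\le\delta$ and $A\rho\le1/2$. A subinterval of $I$ of length at most $\rho$ has probability at most $1/2$, and $\log f$ varies on it by at most $\delta$. Since $|I|\le A$, we can partition $I$ into $O(1)$ intervals $H$ of length at most $\rho/2$. Let $H^+=(H+[0,\rho/2])\cap I$.

Call $(H,a)$ a \emph{compatible pair} if $\log a\in\delta\Z$ and $|\log(Nf(x)/a)|\le6\delta$ for all $x\in H^+$. The compatible pairs are not random, and there are $O(1)$ of them. For each of them let
\[
\Delta(H,a)\ =\ \max\ \Bigl|\sum_{i=s}^t\bigl(\Psi_a(d_i,\dots,d_{i+q-1})-D_i\bigr)\Bigr| ,
\]
where the maximum is over $s\le t\le N-q$ with $X_{s:N},\dots,X_{t+q:N}\in H^+$. An empty maximum is $0$.

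\begin{lem}\label{lem:Delta}
For every compatible pair, $\E\,\Delta(H,a)=O(r_N)$.
\end{lem}

\begin{proof}
The variable $\Delta(H,a)$ is a function of the set of sample points in $H^+$. We compare this set with a Poisson process of intensity $Nf$ on $H^+$. Given the number of points, the two have the same law. If $\pi_0\le1/2$ is the probability of $H^+$, then
\[
\frac{\Prob({\rm Bin}(N,\pi_0)=n)}{\Prob({\rm Poisson}(N\pi_0)=n)}\ =\ \frac{\Prob({\rm Poisson}(N(1-\pi_0))=N-n)}{\Prob({\rm Poisson}(N)=N)} .
\]
This ratio vanishes for $n>N$, and it is bounded by an absolute constant by Stirling's formula. It is therefore enough to bound the expectation for the Poisson process, on the event that it has at most $N$ points.

Write $a=B^ka'$ with $a'\in[1,B)$, so that $B^k$ is of exact order $N$. Let $x_0$ be the left endpoint of $H$. The map $x\mapsto B^k(x-x_0)$ preserves the digits of differences and produces a Poisson process with intensity
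\[
\lambda(y)\ =\ B^{-k}Nf(x_0+B^{-k}y).
\]
Extend $\lambda$ continuously by a constant to the right of the image of $H^+$. Compatibility gives $|\lambda/a'-1|\le\eta$, and \eqref{eq:concave} gives $|\lambda(y)-\lambda(y')|\le\gep(1+|y-y'|)$ with $\gep=O(\omega(1/N))$. We have $\Psi_a=B^{-k}\Psi_{a'}$, and each sum in $\Delta(H,a)$ is a difference of two initial sums. Proposition \ref{prop:poisson} now bounds the expectation by $O(B^{-k}(\sqrt N+N\gep^2))=O(r_N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on $\Omega_N$, with $N$ so large that the error in Lemma \ref{lem:pilot}(iii) is at most $\delta$ and $q\max_iD_i\le\rho/2$. If consecutive runs start at $s$ and $s'$, then $|\theta_{s'}-\theta_s|>\delta$, and so $X_{s':N}-X_{s:N}>\rho$. There are thus at most $1+A/\rho$ runs. Moreover
\[
\log(B^{-\kappa}a_i)\in\delta\Z,\qquad |\log(B^{-\kappa}a_i)-\theta_i|\ \le\ 5\delta .
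\]
Hence if $i\le N-q$ and $X_{i:N}\in H$, the pair $(H,B^{-\kappa}a_i)$ is compatible and $X_{i+q:N}\in H^+$.

Divide the indices $i\le N-q$ into $O(1)$ segments on which both the run and the interval $H$ containing $X_{i:N}$ are constant. Since $B^\kappa\Psi_{a_i}=\Psi_{B^{-\kappa}a_i}$, the error accumulated over an initial part of any segment is at most one of the $\Delta(H,a)$. The differences omitted from \eqref{eq:rule} sum to $O((\log N)^2/N)$. Therefore
\[
\max_n\ \bigl|B^\kappa\widehat X_n+X_{1:N}-X_{n:N}\bigr|\ \le\ C\sum_{(H,a)\ {\rm compatible}}\Delta(H,a)\ +\ O\Bigl(\frac{(\log N)^2}N\Bigr).
\]
By Lemma \ref{lem:Delta}, $\E[\Err(\widehat X)\mathbf 1_{\Omega_N}]=O(r_N)$. Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:invisible}, \ref{thm:lower} and \ref{thm:small}}\label{sec:lower}

Exponentials with rates $1$, $B$ and $B^2$ have the same mantissa distribution. We arrange that, given the past, the law of the next gap is always a signed mixture of these three.

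\begin{proof}[Proof of Theorem \ref{thm:invisible}]
Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, and let $\cH_x$ be the $\sigma$-field generated by the $\sigma_n$ with $n\le x$. For $\gep\le\min(1/2,(B-1)/4)$, consider the positive martingale
\[
V(x)\ =\ \prod_{1\le n\le x}(1+\gep\sigma_n),\qquad x\in\R,
\]
which equals $1$ for $x<1$. We smooth it with the probability density
\[
\phi(t)\ =\ \frac{B^2-1}{B}\Bigl(e^{-(B-1)t}-e^{-(B^2-1)t}\Bigr),\qquad t\ge0,
\]
and define
\[
Y(x)\ =\ \int_0^\infty V(x-t)\phi(t)\,dt,\qquad \lambda(x)\ =\ 1-\frac{Y'(x)}{Y(x)} .
\]
Since $\phi(0)=0$, the function $Y$ is continuously differentiable, and
\[
Y'(x)=\int_0^\infty V(x-t)\phi'(t)\,dt,\qquad Y''(x)=\phi'(0)V(x)+\int_0^\infty V(x-t)\phi''(t)\,dt,
\]
where the second formula holds off the integers. Replacing $V(x-t)$ by $V(x)$ in the formulas for $Y$, $Y'$ and $Y''$ gives $V(x)$, $0$ and $0$. Now
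\[
\Bigl|\frac{V(x-t)}{V(x)}-1\Bigr|\ \le\ 2\gep(1+t)e^{2\gep(1+t)},
\]
while $\phi$, $\phi'$ and $\phi''$ are $O(e^{-(B-1)t})$. It follows that
\[
Y=(1+O(\gep))V,\qquad Y'=O(\gep V),\qquad Y''=O(\gep V),
\]
with constants depending only on $B$. This proves (1) for small $\gep_0$.

As $Y(0)=1$, we have
\begin{equation}\label{eq:S}
S(x)\ :=\ \exp\Bigl(-\int_0^x\lambda(y)\,dy\Bigr)\ =\ e^{-x}Y(x).
\end{equation}
Thus $\int_0^x\lambda=x-\log V(x)+O(\gep)$. Here $\log V(x)$ is a sum of $\lfloor x\rfloor$ independent bounded variables of mean $-\beta$, so (2) follows from Doob's inequality.

For (3), fix $x\ge0$. The martingale property gives, for $t\ge0$,
\[
\E[Y(x+t)\mid\cH_x]\ =\ V(x)+\int_{-\infty}^x\bigl(V(y)-V(x)\bigr)\phi(x+t-y)\,dy .
\]
As a function of $t$, this is a linear combination of $1$, $e^{-(B-1)t}$ and $e^{-(B^2-1)t}$. By \eqref{eq:S} there are $\cH_x$-measurable $\xi_0,\xi_1,\xi_2$ with
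\[
\E[S(x+t)\mid\cH_x]\ =\ \xi_0e^{-t}+\xi_1e^{-Bt}+\xi_2e^{-B^2t},\qquad \xi_0+\xi_1+\xi_2\ =\ S(x).
\]
Since $S(x+t)=\int_t^\infty(\lambda S)(x+s)\,ds$, the identity
\begin{equation}\label{eq:mixture}
\E\Bigl[\int_E(\lambda S)(x+s)\,ds\ \Big|\ \cH_x\Bigr]\ =\ \sum_{j=0}^2\xi_j\Prob(\zeta/B^j\in E)
\end{equation}
holds for $E=(t,\infty)$, and hence for all Borel sets $E\subset(0,\infty)$. If $BE=E$, its right side equals $S(x)\Prob(\zeta\in E)$.

Given $\lambda$, the density of $(T_1,\dots,T_n)$ at $t_1<\dots<t_n$ is
\begin{equation}\label{eq:joint}
\lambda(t_1)\cdots\lambda(t_n)\,S(t_n).
\end{equation}
Let $G_i=T_i-T_{i-1}$, and let $E^{(1)},\dots,E^{(n)}$ be Borel sets with $BE^{(i)}=E^{(i)}$. Integrate the expectation of \eqref{eq:joint} over the region where $t_i-t_{i-1}\in E^{(i)}$ for all $i$, with $t_0=0$. The product $\lambda(t_1)\cdots\lambda(t_{n-1})$ is $\cH_{t_{n-1}}$-measurable. So, inside the expectation, \eqref{eq:mixture} replaces the integral over $t_n$ by $S(t_{n-1})\Prob(\zeta\in E^{(n)})$. We obtain
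\[
\Prob\bigl(G_i\in E^{(i)}\text{ for }i\le n\bigr)\ =\ \Prob\bigl(G_i\in E^{(i)}\text{ for }i\le n-1\bigr)\Prob(\zeta\in E^{(n)}),
\]
and (3) follows by induction.
\end{proof}

The lower bounds require samples of fixed size. Let $T_1<T_2<\cdots$ be a Poisson process with a possibly random intensity $\lambda$ which is bounded above and away from $0$. Put $\tau_n=\int_0^{T_n}\lambda$, which is distributed as $\zeta_1+\dots+\zeta_n$, and set
\begin{equation}\label{eq:prior}
X_{i:N}\ =\ \frac{T_i}N\quad(i\le N),\qquad f(x)\ =\ \frac{N\lambda(Nx)}{\tau_{N+1}}\quad\text{on }[0,T_{N+1}/N].
\end{equation}
By \eqref{eq:joint}, given $\lambda$ and $T_{N+1}$ the $X_{i:N}$ are exactly the order statistics of $N$ independent draws from $f$. Write $\Prob^*$ for probability in this model, where $f$ is random. For every rule and every $s$,
\begin{equation}\label{eq:bayes}
\sup_{f\in\cF(A,\omega)}\Prob(\Err\ge s)\ \ge\ \Prob^*(\Err\ge s)-\Prob^*\bigl(f\notin\cF(A,\omega)\bigr).
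\end{equation}
Let $R=X_{N:N}-X_{1:N}$ be the range of the sample. If $\Err(\widehat X)<s$, then
\begin{equation}\label{eq:range}
|B^k(\widehat X_N-\widehat X_1)-R|\ <\ 2s\qquad\text{for some }k\in\Z .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\gep_N=\omega(1/N)/(3C_1)$, which tends to $0$. We use the two models \eqref{eq:prior} given by Theorem \ref{thm:invisible} with $\gep=0$ and with $\gep=\gep_N$. By part (3) of that theorem, the mantissas of the $D_i$ have the same joint law in both.

With probability tending to $1$ we have $3/4\le N/\tau_{N+1}\le4/3$. On this event, for large $N$, the density satisfies $1/2\le f\le2$ on its support. By \eqref{eq:concave} it also satisfies there
\[
|f(x)-f(y)|\ \le\ \tfrac43C_1\gep_N\min(2,N|x-y|)\ \le\ \omega(|x-y|).
\]
So the last term of \eqref{eq:bayes} is $o(1)$.

Since $\lambda\ge1/2$, we have $T_n\le2\tau_n$. Thus $T_1$ is bounded in probability, and $T_N\le4N$ with probability tending to $1$. By part (2), $\tau_N-(1+\beta)T_N$ is $O(\sqrt N)$ in probability, as is $\tau_N-N$. Hence $R-1/(1+\beta)$ is $O(N^{-1/2})$ in probability. In particular $R\to1$ in probability, and there is a $K$ such that in both models, for large $N$,
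\begin{equation}\label{eq:conc}
\Prob^*\Bigl(\Bigl|R-\frac1{1+\beta}\Bigr|>\frac K{\sqrt N}\Bigr)\ \le\ \frac1{10}.
\end{equation}

Given a mantissa rule, let $\widehat R$ be the number of the form $B^k(\widehat X_N-\widehat X_1)$ in $[B^{-1/2},B^{1/2})$, with $\widehat R=1$ if $\widehat X_N\le\widehat X_1$. If $s=s_N\to0$, then \eqref{eq:range} shows that, uniformly over rules,
\begin{equation}\label{eq:reduce}
\Prob^*(\Err\ge s)\ \ge\ \Prob^*(|\widehat R-R|\ge2s)-o(1).
\end{equation}
Each large $N$ falls into one of two cases.

\emph{Case 1: $\gep_N^2\ge24K/\sqrt N$.} Here $r_N=O(\gep_N^2)$. The values of $1/(1+\beta)$ in the two models differ by at least $\gep_N^2/3$, while $\widehat R$ has the same law in both. In one of the models, therefore, $|\widehat R-1/(1+\beta)|\ge\gep_N^2/6$ with probability at least $1/2$. By \eqref{eq:conc}, in that model $|\widehat R-R|\ge\gep_N^2/8$ with probability at least $2/5$. Now apply \eqref{eq:reduce} and \eqref{eq:bayes} with $s=\gep_N^2/16$.

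\emph{Case 2: $\gep_N^2<24K/\sqrt N$.} Here $r_N=O(N^{-1/2})$. In the model $\gep=0$ we have $R=(G_2+\dots+G_N)/N$, where the $G_i$ are independent standard exponentials. Resample each $G_i$ independently from its conditional law given its mantissa, obtaining $G_i'$ and the corresponding $R'$. Given the mantissas, $R$ and $R'$ are independent with the same law. By Jensen's inequality,
\[
\Prob^*(|R-\widehat R|<2s)^2\ \le\ \Prob^*(|R-\widehat R|<2s,\ |R'-\widehat R|<2s)\ \le\ \Prob^*(|R-R'|<4s).
\]
The $G_i-G_i'$ are independent, identically distributed and symmetric. Their variance is finite, and it is positive because the mantissa does not determine $G_i$. By the Central Limit Theorem, the right side is at most $1/4$ when $s=c'/\sqrt N$, with $c'>0$ small and $N$ large. Hence $\Prob^*(|R-\widehat R|\ge2s)\ge1/2$, and \eqref{eq:reduce} and \eqref{eq:bayes} complete the proof.
\end{proof}

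\begin{proof}[Proof of Theorem \ref{thm:small}]
There are at most two leading digits, so $p_1$ determines $p$. The continuous function $p_1(v)-p_1(\sqrt B\,v)$ turns into its negative when $v$ is replaced by $\sqrt B\,v$, so it has a zero $v_0$. Then $p(v_0B^{j/2})$ is the same for all $j\in\Z$. Choose $v$ in this progression with $B^{-1/2}\le v/N<1$.

Consider the models \eqref{eq:prior} with the constant intensities $\lambda=v/N$ and $\lambda=\sqrt B\,v/N$. In both, the digits are independent with distribution $p(v)$. Since $3^{-1/2}\le\lambda\le3^{1/2}$, the uniform density $f$ lies in $\cF(A,\omega)$ with probability tending to $1$. Also $\lambda R\to1$ in probability.

Fix a sufficiently small $s>0$. By \eqref{eq:range}, outside an event of probability $o(1)$, the inequality $\Err<s$ forces $\widehat X_N-\widehat X_1$ to be positive, with logarithm within $L/8$ of $-\log\lambda$ modulo $L$. The two values of $\log\lambda$ differ by $L/2$, so the two models require disjoint events of the digits. One of these events has probability at most $1/2$. In the corresponding model $\Prob^*(\Err\ge s)\ge1/2-o(1)$, and \eqref{eq:bayes} applies.
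\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:shift}}\label{sec:shift}

The density of $-\log\zeta$ modulo $L$ is
\[
w(y)\ =\ \sum_{k\in\Z}g(y+kL),\qquad g(y)\ =\ \exp(-y-e^{-y}).
\]
The series converges locally uniformly for $|{\rm Im}(y)|<\pi/2$, so $w$ is real analytic. As in \cite{EL,MN}, its first Fourier coefficient is $\Gamma(1+2\pi i/L)/L$, which is not zero. Hence $w'$ vanishes identically on no interval, and the same is true of
\[
h(y)\ =\ w(y-\theta)-w(y-\theta')\qquad\text{when }\theta-\theta'\notin L\Z .
\]

For an $L$-periodic function $u$, let $\sch(u)$ be the supremum of the even numbers $2r$ for which $u$ takes non-zero values of alternating sign at some points $y_1<\dots<y_{2r}<y_1+L$. The condition $\sch(u)\le2$ is preserved by translations and by pointwise limits. We claim that
\begin{equation}\label{eq:sc}
\sch(h)\le2\qquad\text{and}\qquad\sch(w')\le2 .
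\end{equation}
This is an instance of variation diminution on the circle \cite{MSW}, and we include the short proof.

Let $w_n$ be the density modulo $L$ of $\zeta_1+\zeta_2/2+\dots+\zeta_n/n$, and put $h_n(y)=w_n(y-\theta)-w_n(y-\theta')$. On $[0,L)$ the function $w_1$ is proportional to $e^{-y}$. The ratio of its two translates is therefore constant on each of the two half-open arcs with endpoints $\theta$ and $\theta'$, so $\sch(h_1)\le2$. For $n\ge2$ and $y<y'$, the convolution formula gives
\[
e^{ny'}h_n(y')-e^{ny}h_n(y)\ =\ \int_y^{y'}ne^{nz}h_{n-1}(z)\,dz .
\]
If $h_n(y)$ and $h_n(y')$ have opposite signs, it follows that $h_{n-1}$ takes the sign of $h_n(y')$ somewhere in $(y,y')$. Applying this between the points $y_1<\dots<y_{2r}<y_1+L$ shows that $\sch(h_n)\le\sch(h_{n-1})$.

The sum $\zeta_1+\dots+\zeta_n/n$ is distributed as $\max(\zeta_1,\dots,\zeta_n)$. After we subtract $\log n$, its density is $e^{-y}(1-e^{-y}/n)_+^{n-1}$. This tends to $g(y)$, and for $n\ge2$ it is at most $\exp(-y-e^{-y}/2)$. By dominated convergence $h_n(y+\log n)\to h(y)$, so $\sch(h)\le2$. Passing to the limit in difference quotients gives $\sch(w')\le2$, and \eqref{eq:sc} is proved.

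The sets $-\log E_d$ project to arcs $\mathcal A_d$ which partition $\R/L\Z$, and
\[
p_d(e^\theta)\ =\ \int_{\mathcal A_d}w(y-\theta)\,dy .
\]
Since $B>3$, there are at least three arcs. Suppose $p(e^\theta)=p(e^{\theta'})$ with $\theta-\theta'\notin L\Z$. Then $h$ has integral zero over each arc, and so takes both signs on each. Choosing two points in one arc and one point in each of the next two gives four alternating signs, contrary to \eqref{eq:sc}. If $p'(e^\theta)=0$, the same argument applied to $w'(y-\theta)$ gives a contradiction. \hfill$\Box$

\section{Proof of Proposition \ref{prop:poisson}}\label{sec:poisson}

All constants here depend only on $B$. Call a continuous function $\mu$ on $[0,\infty)$ \emph{admissible} if $|\mu/a-1|\le\eta$. The admissible functions form a convex set, closed under $\mu\mapsto\mu(x+\cdot)$ for $x\ge0$, and they satisfy $1/2\le\mu\le2B$. Write $\E_\mu$ for expectation when the Poisson process has intensity $\mu$, and let $\cG_i$ be generated by $T_1,\dots,T_i$. Given $\cG_i$, the later gaps are those of a Poisson process with intensity $\mu(T_i+\cdot)$.

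Let $W_i$ be the $i$th summand in the proposition. Write $W_i=\sum_{j=0}^JW_{i,j}$, where $W_{i,0}=\gamma_0(a)-G_i$ and, for $j\ge1$, $W_{i,j}$ is the $j$th term of \eqref{eq:Psi} evaluated at $d(G_i),d(G_{i+1}),\dots$. With $n_j=mj+1$, the variable $W_{i,j}$ depends only on $G_i,\dots,G_{i+n_j-1}$.

\medskip
\emph{Step 1: second moments.} For admissible $\mu$, the density of $G_1$ satisfies
\[
\Bigl|\mu(t)e^{-\int_0^t\mu}-ae^{-at}\Bigr|\ \le\ \eta\,(a+a^2t)\,e^{-at/2},
\]
and the right side has integral $6\eta$. As $u_a(a)=0$, we get $|\E_\mu[\psi_a(d(G_i))\mid\cG_{i-1}]|\le6\eta C_0$. Split $Z_l$, evaluated at $d(G_1),d(G_2),\dots$, into the average of these conditional means and an average of $m$ martingale differences. Then \eqref{eq:choice} gives $\E_\mu[Z_l^2\mid\cG_{(l-1)m}]\le(R_0/2)^2$. Successive conditioning and \eqref{eq:series} yield
\begin{equation}\label{eq:L2}
\E_\mu[W_{i,j}^2\mid\cG_{i-1}]\ \le\ C4^{-j}\qquad\text{for every admissible }\mu .
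\end{equation}
The case $j=0$ holds because $\mu\ge1/2$.

Put $\Phi(\mu)=\E_\mu W_1$, which is bounded by \eqref{eq:L2}. If $\mu$ is an admissible constant $c$, then the $Z_l$ are independent with mean $u_a(c)$, and $|u_a(c)|\le R_0/2$. By \eqref{eq:series},
\begin{equation}\label{eq:const}
\Phi(c)\ =\ -\sum_{j>J}\gamma_j(a)u_a(c)^j\ =\ O(2^{-J})\ =\ O(1/N).
\end{equation}

\medskip
\emph{Step 2: reduction to the bias.} Now let the intensity be $\lambda$, and put $b(x)=\Phi(\lambda(x+\cdot))$. Then $\E[W_i\mid\cG_{i-1}]=b(T_{i-1})$. For fixed $j$, as $i$ runs through a residue class modulo $n_j$, the variables $W_{i,j}-\E[W_{i,j}\mid\cG_{i-1}]$ are martingale differences. Applying Doob's inequality and \eqref{eq:L2} to each class gives
\[
\E\max_{n\le N}\Bigl|\sum_{i\le n}\bigl(W_i-b(T_{i-1})\bigr)\Bigr|\ \le\ C\sum_jn_j2^{-j}\sqrt N\ =\ O(\sqrt N).
\]
Replacing $b(T_{i-1})$ by $b(T_i)$ changes each sum by $O(1)$.

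Given $\cG_{i-1}$, the density of $T_i$ at $x>T_{i-1}$ is $\lambda(x)\Prob(T_i>x\mid\cG_{i-1})$. Consequently the variables $b(T_i)-\int_{T_{i-1}}^{T_i}b\lambda$ are martingale differences. Their second moments are bounded, so Doob's inequality again gives
\[
\E\max_{n\le N}\Bigl|\sum_{i\le n}W_i-\int_0^{T_n}b(x)\lambda(x)\,dx\Bigr|\ =\ O(\sqrt N).
\]
Since $\E T_N\le2N$, it remains to prove the deterministic bound
\begin{equation}\label{eq:goal}
\Bigl|\int_0^Xb(x)\lambda(x)\,dx\Bigr|\ \le\ C\bigl(1+X(\gep^2+1/N)\bigr)\qquad\text{for all }X\ge0 .
\end{equation}

\medskip
\emph{Step 3: linearizing the bias.} For a bounded measurable function $h$ on $[0,\infty)$, put
\[
\|h\|\ =\ \sup_{t\ge0}\frac{|h(t)|}{(1+t)^3},\qquad U_j(h)\ =\ \sum_{l\le n_j}\frac{h(T_l)}{\mu(T_l)}-\int_0^{T_{n_j}}h(t)\,dt .
\]
The density of $(T_1,\dots,T_n)$ is $\mu(t_1)\cdots\mu(t_n)\exp(-\int_0^{t_n}\mu)$. Its exponential decay allows us to differentiate under the integral, and the directional derivatives of $\Phi$ are
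\begin{align*}
\Phi'(\mu)[h]\ &=\ \sum_{j\le J}\E_\mu\bigl[W_{1,j}\,U_j(h)\bigr],\\
\Phi''(\mu)[h,k]\ &=\ \sum_{j\le J}\E_\mu\Bigl[W_{1,j}\Bigl(U_j(h)U_j(k)-\sum_{l\le n_j}\frac{h(T_l)k(T_l)}{\mu(T_l)^2}\Bigr)\Bigr].
\end{align*}
We have $|U_j(h)|\le C\|h\|n_j(1+T_{n_j})^4$, and the last sum over $l$ is at most $C\|h\|\|k\|n_j(1+T_{n_j})^6$ in absolute value. Since $T_n$ is stochastically dominated by $2(\zeta_1+\dots+\zeta_n)$, each of its moments grows polynomially in $n$. The Cauchy--Schwarz inequality and the geometric decay in \eqref{eq:L2} therefore give, uniformly in $J$ and in admissible $\mu$,
\begin{equation}\label{eq:derivs}
|\Phi'(\mu)[h]|\ \le\ C\|h\|,\qquad |\Phi''(\mu)[h,k]|\ \le\ C\|h\|\,\|k\| .
\end{equation}

For an admissible constant $c$, let $\cL_c[h]=c\,\Phi'(c)[h]$. By the formula for $\Phi'$, this is the integral of $h$ against a finite signed measure, so Fubini's theorem applies to it. Taking $k=1$ in \eqref{eq:derivs}, we find that for admissible constants $c$ and $c'$,
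\begin{equation}\label{eq:Lc}
|\cL_c[h]|\ \le\ C\|h\|,\qquad|\cL_c[h]-\cL_{c'}[h]|\ \le\ C|c-c'|\,\|h\| .
\end{equation}
Let $h_x(t)=\lambda(x+t)-\lambda(x)$, so that $\|h_x\|\le\gep$. Apply Taylor's theorem along the segment from the constant $\lambda(x)$ to the function $\lambda(x+\cdot)$. By \eqref{eq:const} and \eqref{eq:derivs},
\begin{equation}\label{eq:linear}
\lambda(x)b(x)\ =\ \cL_{\lambda(x)}[h_x]+O(\gep^2+1/N).
\end{equation}

\medskip
\emph{Step 4: telescoping.} Let $\chi_c$ be the indicator function of $\{x:\lambda(x)>c\}$, and put $h_{x,c}(t)=\chi_c(x+t)-\chi_c(x)$. With all integrals in $c$ taken over $[a(1-\eta),a(1+\eta)]$, we have $h_x=\int h_{x,c}\,dc$. If $h_{x,c}(t)\ne0$, then $c$ lies between $\lambda(x)$ and $\lambda(x+t)$, so $|c-\lambda(x)|\le\gep(1+t)$. Thus
\[
\|h_{x,c}\|\ \le\ \min\Bigl(1,\frac{\gep^3}{|c-\lambda(x)|^3}\Bigr),\qquad\int|c-\lambda(x)|\,\|h_{x,c}\|\,dc\ \le\ 3\gep^2 .
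\]
By \eqref{eq:Lc},
\begin{equation}\label{eq:levels}
\cL_{\lambda(x)}[h_x]\ =\ \int\cL_c[h_{x,c}]\,dc+O(\gep^2).
\end{equation}
For fixed $c$, the functional $\cL_c$ does not depend on $x$, and
\[
\Bigl|\int_0^Xh_{x,c}(t)\,dx\Bigr|\ =\ \Bigl|\int_X^{X+t}\chi_c(y)\,dy-\int_0^t\chi_c(y)\,dy\Bigr|\ \le\ t .
\]
The function $\int_0^Xh_{x,c}\,dx$ therefore has norm at most $1$. By \eqref{eq:Lc}, $\int_0^X\cL_c[h_{x,c}]\,dx=O(1)$, uniformly in $c$ and $X$. Integrating \eqref{eq:linear} and \eqref{eq:levels} over $0\le x\le X$ now gives \eqref{eq:goal}. \hfill$\Box$

\end{document}
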